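\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Square-Root Threshold for Adaptive Hyperparameter Tuning\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search over $K$ hyperparameter candidates can be made differentially private at a constant multiple of the privacy cost of one training run, but it may need order $K$ runs. Liu and Talwar asked whether adaptive search, which can be exponentially faster, can be made private as well. We answer this question for local search with black-box training runs, and the answer changes at $\sqrt K$ runs. With about $K^{1/2+\gamma}$ runs, an approximate local optimum can be found at $O(1/\gamma)$ times the privacy cost of one run, however many adaptive steps are taken. With $K^{1/2-\gamma}$ runs, every tuner must pay a factor $K^{\Omega(\gamma)}$, even on landscapes that hill climbing solves with polynomially fewer runs. With at most $K^{1/8}$ runs, matching a short hill climb costs as much as advanced composition, up to logarithmic factors. For scores of bounded sensitivity we determine the optimal privacy parameter at this last budget up to a constant factor.
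\end{abstract}

\section{Introduction}

A model trained with differential privacy (DP)~\cite{DMNS} is usually the winner of a hyperparameter search, and the search also touches the private data. If each of $Q$ runs is $\eps_0$-DP, advanced composition~\cite{DRV} charges $\tilde O(\sqrt Q\,\eps_0)$. Liu and Talwar~\cite{LT} showed that the best of a random number of independent runs costs only $3\eps_0$. This method, RandTune, has since been refined and extended~\cite{PS,CLNSS,KRW,CHU}. Because its trials are independent, it needs order $K$ runs when one of $K$ candidates is much better than the rest.

Adaptive search uses earlier scores to choose the next trial, and Liu and Talwar~\cite{LT} end by asking whether it can be made private. The closest answer we know is DP-HyPO~\cite{HyPO}. It lets the proposal distribution move by a factor $C$ at an extra privacy cost of order $\log C$, so at constant cost it saves at most a constant factor in runs. Ding and Wu~\cite{DW} raise a utility threshold in steps of size $g$ with the sparse vector technique. Their cost grows as the square root of the number of steps, a trade-off that they describe as mandatory. Their algorithm scores the whole grid first, however, and one exponential mechanism~\cite{MT} could then select without this factor. This leaves open whether a tuner that does \emph{not} score the whole grid has to pay for each step.

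In this paper we show that the answer depends on the number of runs.
\begin{enumerate}
\item Above $\sqrt K$ runs, local search can be done at a constant multiple of the privacy cost of one run (Theorem~\ref{thm:alg}).
\item Below $\sqrt K$ runs, the overhead is polynomial in $K$ (Theorems~\ref{thm:lower} and~\ref{thm:threshold}). Moreover, there are hill climbs of $Q=\mathrm{polylog}(K)$ runs that cannot be matched at constant overhead even with $K^{1/8}$ runs. So no black-box method makes every adaptive search private at constant overhead with polynomially more runs.
\item With $K^{1/8}$ runs, the square root in the number of steps is indeed mandatory, and we find the optimal privacy parameter up to a constant factor (Theorem~\ref{thm:tight}).
\end{enumerate}
The lower bounds allow unlimited computation and runs on arbitrary datasets, and only the selected hyperparameter is released. Table~\ref{tab:comp} compares the methods.

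\begin{table}[ht]
\centering
\caption{Tuning $d$ binary hyperparameters ($K=2^d$) with $\eps_0$-DP runs, on landscapes that non-private hill climbing solves in $Q$ runs. Theorem~\ref{thm:threshold} gives the precise conditions.}
\label{tab:comp}
\begin{tabular}{llll}
\toprule
Method & Adaptive & \# runs & Privacy budget\\ \midrule
Composition~\cite{DRV} & Yes & $Q$ & $\tilde O(\sqrt Q)\,\eps_0$\\
RandTune~\cite{LT,PS} & No & $\Theta(K)$ & $3\eps_0$\\
DP-HyPO~\cite{HyPO} & Within a factor $C$ & $\Omega(K/C)$ & $O(\eps_0+\log C)$\\
Algorithm~\ref{alg} & Yes & $\tilde O(K^{1/2+\gamma}/\eps_0^3)$ & $(1+6/\gamma)\,\eps_0$\\ \midrule
Any tuner, $Q\approx K^{1/2-1.2\gamma}$ & Yes & $\le K^{1/2-\gamma}$ & $\ge K^{\gamma/60}\,\eps_0$\\
Any tuner, $Q\le K^{1/50}$ & Yes & $\le K^{1/8}$ & $\Omega(\sqrt Q/\log^2K)\,\eps_0$\\ \bottomrule
\end{tabular}
\end{table}

\section{Best-first Hyperparameter Tuning with Nested Brackets}

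Let $\cS$ be a set of $K$ candidates. Each $s\in\cS$ has a public set of moves $\Gamma(s)\subseteq\cS$ with $s\in\Gamma(s)$ and $|\Gamma(s)|\le B$. On the \emph{grid} $\{0,\dots,m-1\}^d$, a move changes at most one hyperparameter. For $u:\cS\to\mathbb R$ put $\gain_u(s)=\max_{s'\in\Gamma(s)}u(s')-u(s)$. A landscape $u:\cS\to[0,1]$ is \emph{$g$-climbable} if
\[
u(s)\le\max u-g\quad\Longrightarrow\quad\gain_u(s)\ge g .
\]
Hill climbing then comes within $g$ of the optimum in at most $1/g$ moves, from any start.

Two datasets are neighbours if one is obtained from the other by adding a record. We use two models of a training run.
\begin{itemize}
\item \emph{Exact scores.} A run of $s$ on $D$ returns $u_D(s)\in[0,1]$, where $|u_D(s)-u_{D'}(s)|\le\Delta$ for all neighbours $D,D'$. The averaged utilities of~\cite{DW} are an example.
\item \emph{Private candidates}~\cite{LT}. A run returns an independent sample of a real score $M_s(D)$, where each $M_s$ is $\eps_0$-DP and $\eps_0\le1$.
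\end{itemize}
A \emph{tuner} receives $D$, may run any candidate on any dataset, and releases one point of $\cS$. It must be private for every score function or candidate family in its model. Assumptions on the landscape are used only for utility.

We use three standard facts~\cite{MT,DRV,DR}. If $F$ has sensitivity $1$, then sampling $s$ with probability proportional to $e^{\eps F(s)/2}$ is $\eps$-DP, and $\Pr[F(s)\le\max F-t]\le Ke^{-\eps t/2}$. The composition of $R$ mechanisms that are $\eps_1$-DP is $R\eps_1$-DP, and it is also $(\sqrt{2R\ln(1/\delta)}\,\eps_1+R\eps_1(e^{\eps_1}-1),\delta)$-DP for every $\delta>0$. Finally, if $\mathcal A$ is $(\eps,\delta)$-DP and $D,D'$ differ in $k$ records, then for every event $E$,
\begin{equation}\label{eq:group}
\Pr[\mathcal A(D)\in E]\le e^{k\eps}\bigl(\Pr[\mathcal A(D')\in E]+\delta/\eps\bigr).
\end{equation}

Algorithm~\ref{alg} draws on three earlier ideas. Starting a climb from the best of $\sqrt K$ random points is due to Aldous~\cite{Aldous}. Scoring an output by how much perturbation it survives comes from propose-test-release and inverse sensitivity~\cite{DL,AD}. The stability of the quantile levels of a private score was used by Liu and Talwar~\cite{LT}. The new ingredient is a score of sensitivity $1$ on all of $\cS$ that is zero wherever the search has not looked. One exponential mechanism then pays for the entire search.

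The algorithm sees a candidate through $J$ \emph{brackets} $\lo_j(s)\le\hi_j(s)$, $0\le j<J$, which are computed when it first inspects $s$. Given a set $A\subseteq\cS$ and a function $f:\cS\to\mathbb R$, define
\[
c_f(s)=\max\Bigl\{\min_{0\le i\le t}f(s_i)\ :\ t\ge0,\ s_0\in A,\ s_{i+1}\in\Gamma(s_i),\ s_t=s\Bigr\},
\]
with $\max\emptyset=-\infty$. Let $\theta_f$ be the $H$-th largest value of $c_f$, counted with multiplicity. Note that $c_f\le f$, and that $c_f$ and $\theta_f$ are nondecreasing in $f$.

\begin{algorithm}[ht]
\caption{\textbf{Best-first Tuning with Nested Brackets}}\label{alg}
\KwIn{Candidates $\cS$ with moves $\Gamma$; parameters $\eps,a>0$ and $\beta\in(0,1)$; access to brackets.}
\KwOut{A candidate $s\in\cS$.}
$J\leftarrow\lceil(2/\eps)\ln(4K/\beta)\rceil$ and $H\leftarrow\min\{K,\lceil\sqrt{K\ln(2/\beta)}\rceil\}$\;
Let $A_0$ consist of $H$ independent uniform candidates, and let $A\leftarrow\bigcup_{v\in A_0}\Gamma(v)$\;
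\For{$j=0,\dots,J-1$}{
Compute $\theta_{\hi_j}$ by $H$ steps of best-first search from $A$\;
\emph{Certify at level $j$} every $s$ such that (i) $s\in A_0$ or $c_{\lo_j}(s)>\theta_{\hi_j}$, and (ii) $\hi_j(s')<\lo_j(s)+5a$ for all $s'\in\Gamma(s)$\;
}
Let $F(s)$ be the number of levels at which $s$ is certified\;
Output $s\in\cS$ with probability proportional to $e^{\eps F(s)/2}$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
With suitable brackets, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(a)] For exact scores, take $a=J\Delta$. The algorithm is $\eps$-DP and makes at most $2BH$ runs. With probability at least $1-\beta$, its output has $\gain_{u_D}(s)<7J\Delta$.
\item[(b)] For private candidates, fix $\gamma\in(0,1]$ and take $\eps=6\eps_0/\gamma$ and any $a>0$. The algorithm is $(1+6/\gamma)\eps_0$-DP and makes $\tilde O(BK^{1/2+\gamma}\beta^{-\gamma}\eps_0^{-3})$ runs. Suppose that a function $u$ satisfies $\Pr[|M_s(D)-u(s)|>a]\le\frac1{11}(\beta/4K)^\gamma$ for all $s$. Then, with probability at least $1-\beta$, the output has $\gain_u(s)<7a$.
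\end{enumerate}
\end{theorem}

\begin{proof}
We first analyze arbitrary brackets and then construct them.

\emph{Inspections.} Best-first search, that is, Dijkstra's algorithm for widest paths, extracts candidates in nonincreasing order of $c_{\hi_j}$. It inspects only $A$ and the moves of extracted candidates. After $H$ extractions, or when nothing is left to extract, it knows $\theta_{\hi_j}$ and has extracted all of $E_j=\{s:c_{\hi_j}(s)>\theta_{\hi_j}\}$. Since $\lo_j\le\hi_j$, a walk that witnesses $c_{\lo_j}(s)>\theta_{\hi_j}$ stays inside $E_j$. The inspected brackets therefore decide certification at level $j$ for every $s\in\cS$. In total, at most $(J+1)BH$ candidates are inspected.

\emph{Sensitivity.} Say that two systems of brackets \emph{interlace} if $\lo_{j+1}\le\lo'_j$ and $\hi'_j\le\hi_{j+1}$ on $\cS$ for all $j<J-1$, and the same holds with the systems exchanged. Fix $A_0$, which does not depend on the data. By monotonicity, $c_{\lo'_j}\ge c_{\lo_{j+1}}$ and $\theta_{\hi'_j}\le\theta_{\hi_{j+1}}$. So a candidate certified at level $j+1$ in one system is certified at level $j$ in the other, and $|F-F'|\le1$. The two output distributions are thus within a factor $e^\eps$ at every point.

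\emph{Utility.} Suppose that all brackets of each $s$ lie in $[u(s)-a,u(s)+a]$. Except with probability $(1-H/K)^H\le\beta/2$, the set $A_0$ contains a point $v$ among the $H$ best for $u$. Then $\theta_{\hi_j}\le u(v)+a$ for all $j$.

If $\gain_u(v)\le5a/2$, then $v$ is certified at every level. Otherwise some $v'\in A$ has $u(v')>u(v)+5a/2$. Climb from $v'$ to a point $s^*$ with $\gain_u(s^*)=0$. This walk gives $c_{\lo_j}(s^*)\ge u(v')-a>\theta_{\hi_j}$, so $s^*$ is certified at every level. In both cases $\max F=J$. Hence the output has $F>0$ except with probability $Ke^{-\eps J/2}\le\beta/4$, and condition (ii) then gives $\gain_u(s)<7a$.

\emph{Part (a).} Take $\lo_j=u_D-j\Delta$ and $\hi_j=u_D+j\Delta$. These interlace on neighbouring datasets and lie within $a$ of $u_D$. The same search serves every level, so $2BH$ runs suffice.

\emph{Part (b).} Put $p_j=\frac14e^{-3j\eps_0}$, so that $p_j\ge\frac14(\beta/4K)^\gamma$ for $j<J$. Run each inspected candidate $r$ times. Let $\hi_j(s)$ and $\lo_j(s)$ be the $\lceil rp_j\rceil$-th largest and smallest of its scores. For the analysis, draw the samples of all $K$ candidates in advance.

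Let $q_{s,D}(p)=\sup\{\tau:\Pr[M_s(D)\ge\tau]\ge p\}$. Then $\Pr[M_s(D)>q_{s,D}(p)]\le p\le\Pr[M_s(D)\ge q_{s,D}(p)]$, and privacy gives $q_{s,D'}(p)\le q_{s,D}(e^{-\eps_0}p)$ for neighbours. Call the samples \emph{good} if, for all $s$ and $j$,
\[
q_{s,D}(e^{\eps_0}p_j)\le\hi_j(s)\le q_{s,D}(e^{-\eps_0}p_j),
\]
and the same holds for $-\lo_j(s)$ and the quantiles of $-M_s(D)$. By the Chernoff bound, each inequality fails with probability $e^{-\Omega(\eps_0^2rp_j)}$. Set $\pi=e^{-\eps J/2}/K$ and $\zeta=\eps_0\pi/4$. For a suitable $r=O((K/\beta)^\gamma\eps_0^{-2}\ln(KJ/\zeta))$, the samples are good except with probability $\zeta$. The number of runs is at most $(J+1)BHr$, as claimed.

Any good samples on neighbours $D,D'$ give interlacing brackets, because
\[
\hi'_j(s)\le q_{s,D'}(e^{-\eps_0}p_j)\le q_{s,D}(e^{-2\eps_0}p_j)=q_{s,D}(e^{\eps_0}p_{j+1})\le\hi_{j+1}(s),
\]
and likewise for the lower ends. Whatever the samples are, every output has conditional probability at least $\pi$. So the probabilities of any output on $D$ and $D'$ have ratio at most $e^\eps(1+\zeta/\pi)/(1-\zeta)\le e^{\eps+\eps_0}$.

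Finally, $\frac1{11}(\beta/4K)^\gamma<e^{-\eps_0}p_j$. Under the concentration assumption, good brackets therefore lie within $a$ of $u$. Since $\zeta\le\beta/4$, the utility claim follows.
\end{proof}

\textbf{Discussion.} The privacy parameter does not depend on the length of the climb. On a $7a$-climbable landscape the output is within $7a$ of the global optimum. In part (a) this error is $O(\Delta\ln(K/\beta)/\eps)$ for $\eps\le1$, which is the guarantee of the exponential mechanism after all $K$ runs. In part (b), the model itself is obtained by one more run at cost $\eps_0$.

\section{A Lower Bound for Tuning with Fewer Runs}

Call a tuner \emph{$g$-successful} if, whenever $u_D$ is $g$-climbable, it outputs $s$ with $u_D(s)\ge\max u_D-1/4$ with probability at least $2/3$. From now on, records are points of $[0,1]$.

The hard landscape is a maze with $P$ stages. At each stage the tuner must pass through a door, and it can only find doors that agree with the data. The output may be far too short to list these choices. The maze therefore keeps a hidden running total of their correlation with one target, and the output encodes this total. The tuner cannot learn who the target is, so it has to protect everyone.

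The correlation test is the fingerprinting attack~\cite{BUV,DSSUV}. Splitting the data into groups follows~\cite{BUV}, and duplicating records to gain the dependence on $\delta$ follows~\cite{SU}. Hidden paths are standard in lower bounds for local search~\cite{Aldous,Aaronson}, and unforgeable records and traitor tracing entered privacy lower bounds in~\cite{DNRRV}. The maze and its hidden total are what we add.

\begin{theorem}\label{thm:lower}
For every $\xi\in(0,1/50]$ there are $c,C>0$ such that the following holds. Let $\cS=\{0,\dots,m-1\}^d$ with $m\ge2$ and $d\ge C$. Let $g>0$ and positive integers $P,\rho,N$ satisfy
\begin{equation}\label{eq:cond}
C\le P\le K^\xi,\qquad\rho\le N,\qquad N^3\le\rho^2K^{1/2-6\xi},\qquad\tfrac34\le2gd(P\rho+1)\le1 .
\end{equation}
Let $0<\eps\le1$ and $0\le\delta\le(\eps/P)^2$. If an $(\eps,\delta)$-DP tuner for exact scores of sensitivity $\Delta$ is $g$-successful and makes at most $N$ runs, then
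\[
\eps\ge c\,\frac{\Delta\ln m}{g}\sqrt{P\ell},\qquad\text{where }\ell=\min\{P,\ln K,\ln(1/\delta)\}.
\]
\end{theorem}

\begin{proof}
Throughout, $C$ is large in terms of $\xi$. Set
\[
w=\lfloor\xi d/2\rfloor,\quad L=\lfloor(d-w)/2\rfloor,\quad M=m^L\ge K^{(1-\xi)/2},\quad G=\lfloor w\log_2m\rfloor,\quad P'=\lfloor P/2\rfloor,
\]
\[
W=\lceil(N/\rho)^2K^\xi\rceil,\qquad n=\max\Bigl\{1,\Bigl\lfloor\sqrt{P/(10^5\ell)}\Bigr\rfloor\Bigr\},\qquad k=\Bigl\lceil\frac{128gd}{\Delta Gn}\Bigr\rceil .
\]
Write a candidate as $s=(z^0,z^1,b)$. The two \emph{registers} $z^0,z^1$ have length $L$ and $b$ has length $w$; a leftover coordinate is ignored. Words of length $w$ are called \emph{doors}. Fix a map $\sigma$ from doors onto $\{\pm1\}^G$. Write $\dist$ for Hamming distance and $|\cdot|$ for distance from the zero word.

\medskip\emph{Step 1: the data.} The dataset $D^*$ consists of $Gnk$ independent uniform points of $[0,1]$. It is divided into \emph{clusters} $(h,j)\in[G]\times[n]$ of $k$ records each. For $0\le i<P$ and $h\in[G]$, independently draw $\mu_{ih}$ uniformly from $[-1,1]$. Then draw independent signs $x_{ihj}$ with mean $\mu_{ih}$, and put $X_{ih}=\sum_jx_{ihj}$. Choose a uniformly random \emph{target} cluster $(h^*,j^*)$, and let $D^\circ$ be $D^*$ without it.

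For any dataset $D$, let $\nu(D)$ be the number of records of $D^*$ missing from $D$. For a door $\omega$, let $\alpha_i(\omega;D)$ count the records of $D^*$ that occur in $D$ and whose cluster satisfies $x_{ihj}=\sigma_h(\omega)$. Define the penalty
\[
y_i(\omega;D)=\frac{\Delta}{2g}\Bigl(\max_{\omega'}\alpha_i(\omega';D)-\alpha_i(\omega;D)+\nu(D)-k\Bigr)_+ .
\]
Removing a record raises the expression in parentheses by $0$, $1$ or $2$. Hence $y_i$ has sensitivity $\Delta/g$, and $y_i(\omega;D)\ge y_i(\omega;D^*)$. If $\nu(D)\le k$, then each stage has a door of penalty zero.

Call $\omega$ \emph{open} at stage $i$ on $D$ if $y_i(\omega;D)<2d$. A door that is open on some dataset is open on $D^*$. Since $\alpha_i(\omega;D^*)=\frac k2(Gn+\sum_h\sigma_h(\omega)X_{ih})$, such a door satisfies
\begin{equation}\label{eq:open}
\sum_h\sigma_h(\omega)X_{ih}\ \ge\ \sum_h|X_{ih}|-\frac{8gd}{\Delta k}-2\ \ge\ \sum_h|X_{ih}|-\frac{Gn}8 .
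\end{equation}

\emph{Step 2: the maze.} A \emph{room} is a triple consisting of a stage $i\in\{0,\dots,P\}$, a \emph{total} in $\frac1P\mathbb Z\cap[-2i,2i]$, and a label in $[W]$. The root is the room $(0,0,1)$. From each room of stage $i<P$, each door $\omega$ leads to a room of stage $i+1$. The label of that room is drawn uniformly, independently for each starting room and door. Its total is the old total plus an increment. For $i<P'$ the increment is
\[
\sigma_{h^*}(\omega)\,(x_{ih^*j^*}-\mu_{ih^*}),
\]
rounded towards zero to a multiple of $1/P$. For $i\ge P'$ it is zero.

Subdivide each such passage by its own corridor of $\rho-1$ \emph{cells}. Rooms and cells are \emph{sites}. A room of stage $i$ has depth $i\rho$. The cells of a corridor leaving it have depths $i\rho+1,\dots,i\rho+\rho-1$ and inherit its total. There are $V=O(P^3W)$ rooms, so~\eqref{eq:cond} gives
\begin{equation}\label{eq:sparse}
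NVm^w/M=O\bigl(N^3\rho^{-2}K^{5\xi-1/2}\bigr)=O(K^{-\xi}),\qquad\rho\le N\le K^{1/2-6\xi}.
\end{equation}
In particular there are fewer than $M$ sites. Assign them \emph{keys} by a uniformly random injection $\kappa$ into the words of length $L$. A candidate \emph{addresses} a site $v$ of depth $e$ if $z^{e\bmod2}=\kappa(v)$. It addresses at most two sites, and these have different depths.

\medskip\emph{Step 3: the scores.} We define partial functions on $\cS$, called \emph{cones}. The background cone is $L-\dist(z^0,\kappa(\text{root}))$, defined everywhere. The cones of a site $v$ of depth $e$ are defined only on candidates that address $v$. For these, write $z$ for the other register, and put $\lambda_e=2d(e+1)$.

A room of stage $i$ has the first cone below. If $i<P$, it also has the other two for every door $\omega$, where $\kappa_\omega$ is the key of the first site behind $\omega$:
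\begin{align*}
\text{floor:}\quad&\lambda_e-|b|-|z|,\\
\text{approach:}\quad&\lambda_e+w-y_i(\omega;D)-\dist(b,\omega)-|z|,\\
\text{exit:}\quad&\lambda_e+w+L-y_i(\omega;D)-\dist(z,\kappa_\omega),\qquad\text{defined only if }b=\omega .
\end{align*}
A cell whose predecessor and successor have keys $\kappa^-$ and $\kappa^+$ has the single cone $\lambda_e-\dist(z,\kappa^+)$. It is defined only if, for some $0\le l\le L$, the word $z$ agrees with $\kappa^+$ in its first $l$ places and with $\kappa^-$ in the rest.

A candidate \emph{lies in} a site if a cone of that site is defined there. Let $u_D(s)$ be $g$ times the largest cone value at $s$. This score has sensitivity $\Delta$ and is nonnegative, and its maximum is $g\lambda_{P\rho}\in[3/4,1]$.

We claim that $u_D$ is $g$-climbable whenever $\nu(D)\le k$. An \emph{apex} of a cone is a point where its distance terms vanish. From any other point of its domain, some move stays in the domain and raises the cone by $1$. Order the cones with the background first, then by depth, and within a room as floor, approach, exit. Except for the floors of stage $P$, at an apex of each cone a later cone is at least as large:
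\begin{itemize}
\item for the background, the floor of the root;
\item for a floor, the approach to a door of penalty zero;
\item for an approach, the exit through the same door;
\item for an exit or a cell, the first cone of the next site, since $\lambda_e+d\le\lambda_{e+1}-d$.
\end{itemize}
Take the last cone that attains the maximum at $s$. Either $s$ is not an apex of it, and a move gains at least $g$, or $s$ is the apex of a floor of stage $P$, and $s$ is a global maximum. This proves the claim.

We record two further properties. The exit cone of a door that is not open is at most $\lambda_e-d$, so it never exceeds the floor and can be omitted. Also, cones of depth $e$ are at most $\lambda_e+d$. A candidate within $1/4$ of the maximum has score at least $\frac23g\lambda_{P\rho}$, so it lies in a site of depth at least $P'\rho$.

\medskip\emph{Step 4: the maze looks like a tree.} Add a last run in which the tuner evaluates its output, for at most $2N$ runs in all. We compare the true scores with an \emph{ideal oracle}. This oracle grows a tree of discovered sites, starting from the root. Each new node receives a uniformly random unused key, and its depth determines whether it is a room or a cell.

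On a run $(s,D)$, the ideal oracle considers the previously discovered nodes that $s$ addresses. For a cell, it discovers the successor. For a room at which the door $b$ is open on $D$, it discovers the first site behind that door. A child that already exists is reused. It then answers using the background and the cones of the addressed nodes, omitting exits that are not open. \emph{The ideal oracle does not use $\mu$, the target, the totals or the labels.}

Couple the two experiments by supplying each new key from the corresponding true site, until a newly discovered room coincides with an earlier one. Call that event a \emph{collision}; after it, supply keys from fresh randomness. This is a valid coupling. Indeed, the ideal oracle never consults undiscovered keys, so given its history and all randomness other than $\kappa$, they form a uniform injection into the unused words. The two experiments agree until there is a collision or a \emph{guess}, meaning a run on a candidate that lies in an undiscovered site.

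Each run discovers at most two nodes, and each new room requires $\rho$ discoveries of its own. So at most $4N/\rho$ new rooms are found. Each has a fresh uniform label, and a collision has probability $O((N/\rho)^2/W)=O(K^{-\xi})$.

Now fix a run of the ideal experiment before any collision. By~\eqref{eq:sparse}, at least $M/2+2$ words are unused. The candidate lies in a given undiscovered site with probability at most $2/M$. We use this bound for rooms and for cells next to a discovered site. The discovered cells of a corridor form an initial segment, so there are at most $V+2Vm^w$ such sites. For any other undiscovered cell, its own key and both adjacent keys are undiscovered. Their joint law is at most $8$ times that of three independent uniform words. The candidate therefore lies in this cell with probability at most $8(L+1)/M^2$. Summing over sites and runs, a guess has probability
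\[
O\bigl((NVm^w/M)(1+\rho d/M)\bigr)=O(K^{-\xi}).
\]
Thus, on either input $D^*$ or $D^\circ$, the experiments agree except with probability $\eta=O(K^{-\xi})$.

\medskip\emph{Step 5: tracing.} In the ideal experiment, take the deepest node addressed in the last run in which the output lies. If it exists and has depth at least $P'\rho$, let $\omega_0,\dots,\omega_{P'-1}$ be the first doors on its path from the root, and put $\sigma_{ih}=\sigma_h(\omega_i)$. Otherwise put $\sigma_{ih}=0$. Define
\[
Z=\sum_{i<P'}\sigma_{ih^*}(x_{ih^*j^*}-\mu_{ih^*}),\qquad t=\frac{P'}{48n}.
\]
Since $n\le\sqrt P$, we have $t\ge4$.

Suppose the input is $D^*$. By Steps 3 and 4, the required depth is reached with probability at least $2/3-\eta$. Every door on the path was open on some dataset, so it satisfies~\eqref{eq:open}. We have $\E|X_{ih}|\ge n\E|\mu_{ih}|=n/2$. By Hoeffding's inequality, $\sum_{i<P'}\sum_h|X_{ih}|\ge P'Gn/4$ except with probability $e^{-P'G/8}$. Hence
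\[
\E\sum_{i<P'}\sum_h\sigma_{ih}X_{ih}\ \ge\ \frac{P'Gn}8\Bigl(\frac23-\eta-2e^{-P'G/8}\Bigr)\ \ge\ \frac{P'Gn}{16}.
\]
Given $x$, the $\sigma_{ih}$ are independent of $\mu$ and of the target. Laplace's rule of succession gives $\E[\mu_{ih}\mid x]=X_{ih}/(n+2)$, so $\E[\sum_j(x_{ihj}-\mu_{ih})\mid x]=2X_{ih}/(n+2)$. Averaging over the target,
\[
\E Z\ \ge\ \frac1{Gn}\cdot\frac2{n+2}\cdot\frac{P'Gn}{16}\ \ge\ 2t .
\]
As $Z\le2P'$, it follows that $\Pr[Z\ge t]\ge t/(2P')=1/(96n)$.

Suppose instead that the input is $D^\circ$. If the ideal oracle treated the target's records as always missing, the runs would be independent of those records. Almost surely no run would contain one of them, so this change has no effect. The penalties then never use the signs $x_{ih^*j^*}$. Given $\mu$, the target and the tuner's view, these signs are independent with means $\mu_{ih^*}$. Hoeffding's inequality gives
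\[
\Pr[Z\ge t-2]\le e^{-t^2/(8P')}\le e^{-P/(10^5n^2)} .
\]

\emph{Step 6: applying privacy.} Let $E$ be the set of candidates for which the deepest site they lie in has depth at least $P'\rho$ and total at least $t-1$. When the experiments agree and this depth is reached, the total differs from $Z$ by at most $1$. Then $Z\ge t$ implies that the output is in $E$, which in turn implies $Z\ge t-2$.

Fixing all random choices of Steps 1 and 2 fixes $D^*$, $D^\circ$, $E$ and a score function of sensitivity $\Delta$. Apply~\eqref{eq:group}, average over these choices, and multiply by $n$:
\[
\frac1{96}-n\eta\ \le\ e^{k\eps}\Bigl(ne^{-P/(10^5n^2)}+n\eta+\frac{n\delta}\eps\Bigr).
\]
Here $n\eta=O(K^{-\xi/2})=O(e^{-\xi\ell/2})$ and $n\delta/\eps\le\sqrt\delta\le e^{-\ell/2}$. Note that $\ell\ge2\ln P$. If $n=1$, the first term is at most $e^{-\ell/10^5}$. If $n\ge2$, it is at most $Pe^{-\ell}\le e^{-\ell/2}$.

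Since $\ell$ is large, we obtain $k\eps\ge c_1\ell\ge2$ for some $c_1=c_1(\xi)>0$. Then $k\ge2$, so $k\le256gd/(\Delta Gn)$ and $\eps\ge c_1\ell\Delta Gn/(256gd)$. The theorem follows from $G=\Omega(\xi d\ln m)$ and $n=\Omega(\sqrt{P/\ell})$.
\end{proof}

\textbf{Discussion.} Every dataset between $D^*$ and $D^\circ$ gives a $g$-climbable landscape, and privacy and the run budget are used only on these inputs. The bound therefore also applies to tuners that abort, run longer or lose their privacy on other landscapes. Subsampling and subsample-and-aggregate are covered, since runs may use any dataset.

\section{The Threshold and the Optimal Privacy Parameter}

We now combine the two results. For private candidates, call an input \emph{$g$-easy} if some $g$-climbable $u$ satisfies $\Pr[|M_s(D)-u(s)|>g/7]\le K^{-4}$ for all $s$. Accuracy is measured by $u$. On $\{0,1\}^d$, non-private hill climbing solves such an input with $Q=O(d/g)$ runs, with high probability. It moves while the observed gain is at least $5g/7$, and each move then truly gains at least $3g/7$.

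\begin{theorem}\label{thm:threshold}
Consider $\eps_0$-DP candidates on $\{0,1\}^d$. Fix $\gamma\in(0,1/4]$ and let $d$ be large. Accuracy below is required on $g$-easy inputs, with probability at least $2/3$.
\begin{enumerate}
\item[(a)] For every $g$, some $(1+6/\gamma)\eps_0$-DP tuner comes within $g$ of the optimum using $\tilde O(K^{1/2+\gamma}/\eps_0^3)$ runs.
\item[(b)] For some $g$ with $d/g\le K^{1/2-6\gamma/5}$, the following holds. If an $(\eps,\delta)$-DP tuner with $\eps\le1$ and $\delta\le\eps^2K^{-\gamma}$ comes within $1/4$ of the optimum using $K^{1/2-\gamma}$ runs, then $\eps\ge K^{\gamma/60}\eps_0$.
\item[(c)] Let $Cd\le1/g\le K^{1/50}$. If an $(\eps,\delta)$-DP tuner with $\eps\le1$ and $\delta\le(\eps g)^2$ comes within $1/4$ of the optimum using $K^{1/8}$ runs, then $\eps\ge c\,\eps_0\sqrt{d/g}\,/d^2$. Here $c,C>0$ are absolute constants.
\end{enumerate}
\end{theorem}

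\begin{proof}
Part (a) is Theorem~\ref{thm:alg}(b) with $a=g/7$, $\beta=1/3$ and $B=d+1$.

For the other parts, let $\Delta=g\eps_0/(20d)$. Adding Laplace noise of scale $g/(20d)$ to exact scores of sensitivity $\Delta$ gives $\eps_0$-DP candidates. The noise exceeds $g/7$ in absolute value with probability $e^{-20d/7}\le K^{-4}$, so $g$-climbable landscapes give $g$-easy inputs. A tuner as in (b) or (c) thus yields a $g$-successful tuner for exact scores, with the same privacy and number of runs. Under~\eqref{eq:cond}, Theorem~\ref{thm:lower} gives $\eps=\Omega_\xi(\eps_0\sqrt P/d)$.

For (b), take
\[
\xi=\frac\gamma{25},\quad P=\lfloor K^\xi\rfloor,\quad N=\lfloor K^{1/2-\gamma}\rfloor,\quad\rho=\lceil K^{1/2-5\gamma/4}\rceil,\quad g=\frac1{2d(P\rho+1)} .
\]
Then $N^3/\rho^2\le K^{1/2-\gamma/2}$, so~\eqref{eq:cond} holds. Also $d/g=O(d^2K^{1/2-1.21\gamma})$ and $\sqrt P/d=K^{\gamma/50-o(1)}$.

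For (c), take $\xi=1/50$, $\rho=1$, $N=\lfloor K^{1/8}\rfloor$ and $P=\lfloor1/(2gd)\rfloor-1$. Here~\eqref{eq:cond} holds because $3/8\le1/2-6/50$.
\end{proof}

For exact scores, the lower bound at $K^{1/8}$ runs is attained by making many moves per private selection.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,C>0$ such that the following holds on $\{0,\dots,m-1\}^d$. Let $m\ge2$, $d\ge C$, $Cd\le1/g\le K^{1/50}$, $1/K\le\eps\le1$ and $0\le\delta\le(\eps g)^2$. Put $R=1/(gd)$ and
\[
\eps^*=\frac{\Delta\ln m}{g}\sqrt{R\cdot\min\{R,\ln K,\ln(1/\delta)\}} .
\]
A $g$-successful $(\eps,\delta)$-DP tuner for exact scores with at most $K^{1/8}$ runs exists if $\eps\ge C\eps^*$. None exists if $\eps<c\,\eps^*$.
\end{theorem}

\begin{proof}
The second claim is Theorem~\ref{thm:lower} with the values of $\xi,\rho,N,P$ used for Theorem~\ref{thm:threshold}(c).

For the first, let $r=\lfloor d/100\rfloor$. Start anywhere and perform $R'=\lceil2/(gr)\rceil=O(R)$ rounds. Each round selects a point from the Hamming ball of radius $r$ around the current point, by the exponential mechanism with parameter
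\[
\eps_1=\frac{8\Delta\ln K}{gr}=O\Bigl(\frac{\Delta\ln m}g\Bigr).
\]
A ball has at most $\binom drm^r\le K^{0.1}$ points, so there are at most $K^{0.12}$ runs.

By climbability, the ball around $s$ contains a point of score at least $\min\{u_D(s)+gr,\ \max u_D-g\}$. Each selection loses at most $gr/2$, except with probability $1/K$. By induction, the score after $i$ rounds is at least $\min\{igr/2,\ \max u_D-g-gr/2\}$. The final point is therefore within $gd\le1/4$ of the optimum, except with probability $R'/K$. With probability $1/10$, replace it by a uniform candidate. The tuner remains $g$-successful.

If the minimum in $\eps^*$ is $R$, basic composition gives $\eps$-DP. Otherwise, advanced composition gives $(\eps,\delta')$-DP with $\delta'=\max\{\delta,K^{-3}\}$. When $\delta'=K^{-3}$, the uniform replacement makes the tuner $\eps$-DP by the standard mixing argument, since $0.9K^{-3}+0.1/K\le0.1e^\eps/K$.
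\end{proof}

\textbf{Discussion.} For $R\ge\ln K$ and $\delta\le1/K$, Theorem~\ref{thm:tight} gives $\eps^*=(\Delta\ln m/g)\sqrt{(\ln m)/g}$. The first factor is the cost of choosing one hyperparameter to accuracy $g$. The second grows as the square root of the number of utility steps, which is the dependence in~\cite{DW}. At this budget no doubling scheme can make it logarithmic, whereas Theorem~\ref{thm:alg}(a) removes it with $O(B\sqrt K)$ runs.

Our bounds are asymptotic, and the constants in the lower bounds are large. They concern black-box tuners, so a method that uses the internals of a particular learner may do better. The exponent $1/2$ is sharp when the climb may be long. For climbs of polylogarithmic length, we only show that the critical exponent lies between $1/8$ and $1/2$.

\section{Conclusion}

We have identified the number of runs at which adaptive local search becomes as cheap in privacy as random search. Slightly more than $\sqrt K$ runs allow a constant overhead, a quadratic saving over RandTune. Slightly fewer force a polynomial overhead, and with $K^{1/8}$ runs composition is optimal up to logarithmic factors. For black-box methods the question of Liu and Talwar therefore has a negative answer in general: adaptivity can save a polynomial factor in runs at constant privacy overhead, but its exponential savings cannot always be kept.

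\begin{thebibliography}{99}
\bibitem{Aaronson} S.~Aaronson. Lower bounds for local search by quantum arguments. STOC, 2004.
\bibitem{Aldous} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 11(2), 1983.
\bibitem{AD} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CHU} A.~Chaturvedi, M.~Henzinger and J.~Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.
\bibitem{DW} Y.~Ding and X.~Wu. Revisiting hyperparameter tuning with differential privacy. arXiv:2211.01852, 2022.
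\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DNRRV} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum and S.~Vadhan. On the complexity of differentially private data release. STOC, 2009.
\bibitem{DR} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{DRV} C.~Dwork, G.~Rothblum and S.~Vadhan. Boosting and differential privacy. FOCS, 2010.
\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{KRW} A.~Koskela, R.~Redberg and Y.-X.~Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.
\bibitem{LT} J.~Liu and K.~Talwar. Private selection from private candidates. STOC, 2019.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
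\bibitem{PS} N.~Papernot and T.~Steinke. Hyperparameter tuning with R\'enyi differential privacy. ICLR, 2022.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem{HyPO} H.~Wang, S.~Gao, H.~Zhang, W.~J.~Su and M.~Shen. DP-HyPO: An adaptive private hyperparameter optimization framework. arXiv:2306.05734, 2023.
\end{thebibliography}

\end{document}
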